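\documentclass{amsart}
\usepackage{amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\emp}{\varnothing}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The dimension of the directed metric of a language model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A language model makes the set of texts into a directed metric space. Gaubert and Vlassopoulos embedded this space in a cone with one coordinate per text, and asked how a neural network could approximate so large an object. We determine how many dimensions the texts need.

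For texts of at most $n$ words, whatever the vocabulary and the probabilities, a linear projection of their cone to dimension $2n+2$ keeps every finite distance between texts exact and every infinite one as large as we please. All extension probabilities are approximated arbitrarily well by exponentials of inner products in dimension $2n+3$. Positive semidefinite matrices of size $n+2$ also suffice, by a theorem valid for every finite poset. For large vocabularies these bounds are optimal up to an additive constant.

If infinite distances must be represented within $[M,pM]$, with $M$ large, the optimal dimension is of order $n+n^2/p$. If they must stay infinite it is of order $n^2$. The $(\min,+)$ geometry itself needs $n^{3-o(1)}\log k$ coordinates for a vocabulary of $4\le k\le 2^n$ words. In particular this is the order dimension of the subtext order.
\end{abstract}

\maketitle
\tableofcontents

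\section{Overview}

Let $\mL$ be the set of texts of at most $n$ words from a vocabulary of $k$ words, and write $u\le v$ when $u$ is a subtext of $v$. A language model gives the probability $\Pr(v|u)$ of extending $u$ to $v$. Building on \cite{BTV}, Gaubert and Vlassopoulos \cite{GV} studied the directed metric
\[
d(u,v):=-\log\Pr(v|u).
\]
The Yoneda map $Y(v):=d(-,v)$ embeds it isometrically in a $(\min,+)$ polyhedron $P(\mL)$, and $e^{-Y}$ embeds it in a polyhedral cone $Q(\mL)$, both with the Funk metric. They propose these spaces and their duals as the semantic spaces learned by a transformer.

These spaces have dimension greater than $k^n$. How a network could hold an effective approximation of them is left open in \cite[Section 4.1]{GV}. We answer the geometric part of this question, by finding how many dimensions it takes to represent all texts together with their distances.

Every convex cone has a Funk metric. In Section~\ref{s:cones} we call a map from $\mL$ to a cone an \emph{$M$-embedding} if it preserves all finite distances and replaces infinite ones by values at least $M$. Positive probabilities are then exact, and zero probabilities become at most $e^{-M}$. The case $M=\infty$ is that of an isometric embedding.

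For $2n+1\le k\le 2^n$, the least possible value of $N$ is as follows.

\medskip
\begin{center}
\begin{tabular}{l|c|c}
target & $M$ large and finite & $M=\infty$\\ \hline
a cone of dimension $N$ & $2n\le N\le 2n+2$ & $\Theta(n^2)$\\
positive semidefinite $N\times N$ matrices & $n+1\le N\le n+2$ & $\Theta(n^2)$\\
$N$ $(\min,+)$ coordinates & $n^{3-o(1)}\log k$ & $n^{3-o(1)}\log k$
\end{tabular}
\end{center}
\medskip

In Section~\ref{s:trees} we construct the cone of dimension $2n+2$ (Theorem~\ref{t:cone}). The same construction gives, for every $\varepsilon>0$, vectors in $\R^{2n+3}$ with
\[
\bigl|\exp(-\ip{\tilde e(u)}{\tilde f(v)})-\Pr(v|u)\bigr|\le\varepsilon\qquad\text{for all }u,v\in\mL
\]
(Theorem~\ref{t:boltz}). \emph{A text has up to about $n^2/2$ subtexts, yet a softmax layer of dimension about $2n$ can output its whole Yoneda vector.}

The closest earlier results concern the recognition of a set by the sign of an inner product. Sets of size at most $s$ are recognized in dimension $2s+1$, by the neighborliness of cyclic polytopes \cite{Gale,AFR}, and this is optimal on a large ground set. See \cite{Weller,Wang,BBKP} for its role in retrieval. For subtexts it gives dimension about $n^2$. The bound of You et al.\ \cite{You} for hierarchies, which also provides a margin, gives $O(n^3\log k)$. Gokhale et al.\ \cite{Gokhale} recognize the ancestors of one node of a tree in dimension $3$, and give bounds in terms of treewidth and cross-edges.

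Proposition~\ref{p:tree} extends neighborliness from $n$ points to unions of $n$ root paths in a tree, with an arbitrarily large ratio between the scores outside and inside the set. In particular the subtext relation has sign rank at most $2n+2$. When $k\ge 2n+1$, recognizing just the single words of a text already takes dimension $2n+1$.

In Section~\ref{s:psd} we turn to positive semidefinite matrices. Their order was used to model entailment in \cite{BCLM}, and Bradley and Vlassopoulos \cite{BV} constructed an enriched functor from texts to such matrices. We need the matrices to recover the probabilities, and to detect when one text is not contained in another. Theorem~\ref{t:psd} does this for a model on any finite poset, with matrices of size linear in the width of the principal lower sets.

In Section~\ref{s:lower} we prove that these constructions are optimal (Theorem~\ref{t:opt}), and we find their price. They represent different infinite distances by numbers of different magnitudes. If these numbers are confined to $[M,pM]$, the optimal dimension is $\Theta(n+n^2/p)$ (Theorem~\ref{t:trade}).

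In Section~\ref{s:trop} we stay within the $(\min,+)$ geometry of \cite{GV}. The problem then becomes that of the order dimension \cite{DM} of the subtext order, which is also the dimension needed by the order embeddings of \cite{Vendrov}. An argument of F\"uredi and Kahn \cite{FK} gives $O(n^3\log k)$ coordinates. Theorem~\ref{t:trop} matches this up to logarithmic factors, even for coordinates of unlimited precision. \emph{So a polyhedral cone carrying the texts can have linear dimension, but it must have a nearly cubic number of facets.}

Section~\ref{s:comments} discusses the scope of the results, and Appendix~\ref{s:cat} gives their categorical reading.

\section{From the text metric space to convex cones}\label{s:cones}

Fix $n,k\ge2$ and a vocabulary $W$ of $k$ words. Let $\mL$ be the set of all strings of at most $n$ words, including the empty text $\emp$. We use the two sided subtext order: $u\le v$ if $v=xuy$ for some possibly empty texts $x,y$. A text has at most
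\[
\Delta:=n(n+1)/2+1
\]
subtexts. The following definition is that of \cite{GV}.

\begin{definition}\label{d:model}
A probabilistic language model is a function $\Pr(v|u)\in[0,1]$ which is positive exactly when $u\le v$, and satisfies
\[
\Pr(v|z)=\Pr(v|u)\Pr(u|z)\qquad\text{for } z\le u\le v.
\]
Its directed metric is $d(u,v):=-\log\Pr(v|u)\in[0,\infty]$.
\end{definition}

For example, a stationary source $\mu$ of full support gives $\Pr(v|u)=\mu(v)/\mu(u)$ for $u\le v$. We fix an arbitrary model and put
\[
\varphi(u):=d(\emp,u),\qquad H:=\max_u\varphi(u).
\]
Then $d(u,v)=\varphi(v)-\varphi(u)$ for $u\le v$. The point of $Q(\mL)\subset[0,\infty)^{\mL}$ that represents $u$ is $e^{-Y(u)}=(\Pr(u|z))_{z\in\mL}$.

By a \emph{cone} we mean a closed convex cone $C$, in a finite dimensional real vector space, that contains no line. We write $\xi\preceq\xi'$ if $\xi'-\xi\in C$. The \emph{Funk metric} on $C\setminus\{0\}$ is
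\[
D_C(\xi,\xi'):=\log\inf\{\lambda>0\mid \xi\preceq\lambda\xi'\},\qquad \inf\emptyset=\infty.
\]
On the orthant it equals $\max\{\log(\xi_\alpha/\xi'_\alpha)\mid\xi_\alpha\ne0\}$. In the coordinates $x=-\log\xi$ this is the metric
\[
D(x,x')=\max\{x'_\alpha-x_\alpha\mid x_\alpha\neq\infty\}
\]
of \cite{GV}. Intersecting a cone with a linear subspace does not change distances. A polyhedral cone with $N$ facets is linearly isomorphic to such a section of the orthant of $\R^N$.

\begin{definition}
Let $0<M\le\infty$. A map $\rho:\mL\to C\setminus\{0\}$ is an $M$-embedding if
\[
D_C(\rho_u,\rho_v)=d(u,v)\ \text{ for }u\le v,\qquad D_C(\rho_u,\rho_v)\ge M\ \text{ for }u\not\le v.
\]
It has spread $p\in[1,\infty]$ if moreover $D_C(\rho_u,\rho_v)\le pM$ for $u\not\le v$.
\end{definition}

Replacing every infinite distance by one number $M$, as in \cite[Example 1]{GV}, corresponds to spread $1$. Spread $\infty$ is no condition.

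\begin{lemma}\label{l:norm}
Let $\rho$ be an $M$-embedding of spread $p$ and put $\bar\rho_u:=e^{\varphi(u)}\rho_u$. If $u\le v$ then $\bar\rho_u\preceq\bar\rho_v$. Otherwise
\[
M-H\le D_C(\bar\rho_u,\bar\rho_v)\le pM+H.
\]
\end{lemma}

\begin{proof}
We have $D_C(\bar\rho_u,\bar\rho_v)=D_C(\rho_u,\rho_v)+\varphi(u)-\varphi(v)$. Since $C$ is closed, the infimum defining a finite distance is attained.
\end{proof}

\section{Texts as subtrees and a projection of $Q(\mL)$ to linear dimension}\label{s:trees}

The subtexts of a text are the prefixes of its suffixes. In the tree of all strings they therefore form a subtree with at most $n$ leaves. We first show how to recognize such subtrees linearly.

\subsection{Subtrees with few leaves}

Let $\mT$ be the tree of binary strings of length at most $h$, where $h\ge1$. A \emph{subtree} is a nonempty subset closed under taking prefixes. To a node $z$ attach the number $t_z$ with binary expansion $0.z1$. Strings beginning with $z0$ then lie to the left of $z$, and strings beginning with $z1$ lie to its right.

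Fix a multiplier $K_z$ for each node other than the root. Let $f=(c,q)\in\R^{2n+1}$ consist of a real number and a polynomial of degree less than $2n$. Define scores by
\begin{equation}\label{e:rec}
s(\emp)=c,\qquad s(z0)=K_{z0}\bigl(s(z)-q(t_z)\bigr),\qquad s(z1)=K_{z1}\bigl(s(z)+q(t_z)\bigr).
\end{equation}
They are linear in $f$, so $s(z)=\ip{e(z)}{f}$ for vectors $e(z)\in\R^{2n+1}$ that do not depend on $f$.

For a subtree $S$ and a node $z\notin S$, let $\kappa_S(z)$ be the product of the $K_y$ over the prefixes $y$ of $z$ outside $S$, including $z$ itself.

\begin{proposition}\label{p:tree}
There is a constant $B=B(n,h)\ge2$ with the following property. If all $K_z\ge B$, then for every subtree $S$ with at most $n$ leaves there is an $f$ such that
\[
0\le s(z)\le B\ \text{ for }z\in S,\qquad B^{-1}\kappa_S(z)\le s(z)\le B\kappa_S(z)\ \text{ for }z\notin S.
\]
\end{proposition}

\begin{proof}
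Call a node of $S$ a leaf, unary or branching if it has zero, one or two children in $S$. If there are $m$ leaves then there are $m-1$ branching nodes. In particular the number of nodes that are not unary is odd, and the same holds for the part of $S$ descending from any of its nodes. Put
\[
q_0(t):=\gamma\prod_{y\in S\text{ not unary}}(t-t_y),
\]
with $\gamma>0$ so large that $|q_0(t_z)|\ge2$ at all unary nodes. The degree is $2m-1<2n$.

We claim that at a unary node $z$,
\begin{equation}\label{e:sign}
q_0(t_z)>0\ \text{ if }z0\in S,\qquad q_0(t_z)<0\ \text{ if }z1\in S.
\end{equation}
Count the roots of $q_0$ to the right of $t_z$. The nodes to the right of $z$ fall into the following groups.
\begin{itemize}
\item For each $a$ such that $a0$ is a prefix of $z$, there are $a$ and the strings beginning with $a1$. If $a1\in S$, then $a$ is branching and the group has an even number of roots. If $a1\notin S$, then $a$ is unary and the group has none.
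\item The strings beginning with $z1$ give an odd number of roots if $z1\in S$, and none otherwise.
\end{itemize}
This proves \eqref{e:sign}.

We look for $q=q_0+q_1$, where $q_1$ lies in the $(m-1)$-dimensional space of polynomials of degree less than $m-1$. Put $\epsilon_z=1/K_z$, and consider the following linear system in $q_1$ and unknowns $\sigma_z$, $z\in S$:
\begin{equation}\label{e:sys}
\begin{aligned}
\sigma_z&=2 &&\text{if $z$ is a leaf},\\
\sigma_z-q(t_z)&=\epsilon_{z0}\sigma_{z0} &&\text{if }z0\in S,\\
\sigma_z+q(t_z)&=\epsilon_{z1}\sigma_{z1} &&\text{if }z1\in S.
\end{aligned}
\end{equation}
It has $|S|+m-1$ equations and as many unknowns. When all $\epsilon_z=0$, it forces $q$, hence $q_1$, to vanish at the $m-1$ branching nodes. So it then has exactly one solution, in which $q_1=0$ and $\sigma_z=|q_0(t_z)|$ away from the leaves.

The matrix of \eqref{e:sys} is thus invertible at $\epsilon=0$, and the solution is continuous nearby. For all sufficiently small $\epsilon_z>0$ we get a solution with
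\[
|q_1(t_z)|\le1\ \text{ and }\ |q(t_z)|\le B_0\ \text{ on }\mT,\qquad |\sigma_z|\le B_0\ \text{ on }S.
\]
There are finitely many subtrees, so $B_0\ge2$ and the required smallness can be chosen to depend only on $n$ and $h$. Choose $B\ge2^hB_0$ so that $\epsilon_z\le1/B$ is small enough, and take $c=\sigma_\emp$. Comparing \eqref{e:rec} with \eqref{e:sys} gives $s=\sigma$ on $S$.

At a unary node, $q$ has the sign of $q_0$ and $|q(t_z)|\ge1$. If $y$ is its child in $S$, then \eqref{e:sign} gives $\sigma_z=|q(t_z)|+\epsilon_y\sigma_y$. At a branching node, $2\sigma_z=\epsilon_{z0}\sigma_{z0}+\epsilon_{z1}\sigma_{z1}$. Induction from the leaves shows that $\sigma\ge0$.

Now let $y\notin S$ be a child of $z\in S$. If $z$ is a leaf, the bracket in \eqref{e:rec} is $2\pm q_1(t_z)$. If $z$ is unary, it is $\sigma_z+|q(t_z)|$. In both cases
\[
2B_0\le K_y\le s(y)\le 2B_0K_y.
\]
Finally, whenever $s(y)\ge2B_0$, each child $y'$ of $y$ satisfies
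\[
\tfrac12K_{y'}s(y)\le s(y')\le2K_{y'}s(y),
\]
and again $s(y')\ge2B_0$. Hence $2^{-h}\kappa_S\le s\le2^hB_0\kappa_S$ outside $S$.
\end{proof}

\begin{proposition}\label{p:scores}
Let $1\le p_0\le n$ be an integer and $N=(2n+1)\lceil n/p_0\rceil$. There is a constant $B'$ such that for all large $K$ there are maps $e,f:\mL\to\R^N$ with
\[
0\le\ip{e(u)}{f(v)}\le B'\ \text{ if }u\le v,\qquad
K/B'\le\ip{e(u)}{f(v)}\le B'K^{p_0}\ \text{ if }u\not\le v.
\]
\end{proposition}

\begin{proof}
Encode the words by distinct binary strings of length $b=\lceil\log_2k\rceil$. Let $\bar u$ be the resulting code of a text $u$, and take $h=bn$. The prefixes of the codes of the suffixes of $v$ form a subtree $S_v$ with at most $n$ leaves. We have $u\le v$ if and only if $\bar u\in S_v$.

Partition $\{1,\dots,n\}$ into $\lceil n/p_0\rceil$ sets $I$ of size at most $p_0$. For each $I$ apply Proposition~\ref{p:tree} to the subtrees $S_v$. Take $K_z=K\ge B$ when $z$ has length $bi$ with $i\in I$, and $K_z=B$ otherwise. Concatenate the vectors obtained for the different $I$, so that the scores add.

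All scores are nonnegative, and $\kappa_{S_v}\le B^hK^{p_0}$ always. If $u\not\le v$, then $\kappa_{S_v}(\bar u)\ge K$ for the set $I$ containing the length of $u$. So $B'=nB^{h+1}$ works.
\end{proof}

\subsection{The projection of $Q(\mL)$}

\begin{theorem}\label{t:cone}
For every $M<\infty$ there are a polyhedral cone $C$ of dimension at most $2n+2$ and a linear map $\Lambda:Q(\mL)\to C$ such that $u\mapsto\Lambda(e^{-Y(u)})$ is an $M$-embedding.

More generally, let $1\le p_0\le n$ be an integer and $p>p_0$. For all large finite $M$ there is such an $M$-embedding of spread $p$ with $\dim C\le(2n+1)\lceil n/p_0\rceil+1$.
\end{theorem}

\begin{proof}
Take $e,f$ from Proposition~\ref{p:scores} and define $\Lambda:\R^{\mL}\to\R\times\R^{\mL}$ by
\begin{equation}\label{e:Lambda}
\Lambda(\xi):=\Bigl(\xi_\emp,\ \Bigl(\xi_\emp+\sum_{z}\xi_z\ip{e(z)}{f(v)}\Bigr)_{v\in\mL}\Bigr).
\end{equation}
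This map has nonnegative coefficients. It factors through $\xi\mapsto(\xi_\emp,\sum_z\xi_ze(z))$, so its rank is at most $N+1$. Let $C$ be the intersection of its image with the orthant, and put $\rho_u=\Lambda(e^{-Y(u)})$.

If $u\le v$ then $\Pr(v|u)e^{-Y(u)}\le e^{-Y(v)}$ coordinatewise, with equality at $\emp$. Hence $\Pr(v|u)\rho_u\preceq\rho_v$, with equality in the first coordinate. This says that $D_C(\rho_u,\rho_v)=d(u,v)$.

If $u\not\le v$, the coordinate $v$ of $\rho_u$ is at least $K/B'$, while that of $\rho_v$ is at most $1+|\mL|B'$. All coordinates of all the $\rho_z$ lie between $e^{-H}$ and $1+|\mL|B'K^{p_0}$. Therefore
\[
\log K-O(1)\le D_C(\rho_u,\rho_v)\le p_0\log K+O(1),
\]
with constants independent of $K$. Taking $\log K=M+O(1)$ proves the second statement. The first follows with $p_0=n$.
\end{proof}

\subsection{Extension probabilities as Boltzmann weights}

\begin{theorem}\label{t:boltz}
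For every $\varepsilon>0$ there are maps $\tilde e,\tilde f:\mL\to\R^{2n+3}$ such that
\begin{equation}\label{e:boltz}
\bigl|\exp(-\ip{\tilde e(u)}{\tilde f(v)})-\Pr(v|u)\bigr|\le\varepsilon\qquad\text{for all }u,v\in\mL.
\end{equation}
\end{theorem}

\begin{proof}
Use Proposition~\ref{p:scores} with $p_0=n$, and put
\[
\tilde e(u):=\bigl(K^{-1/2}e(u),\,1,\,-\varphi(u)\bigr),\qquad \tilde f(v):=\bigl(f(v),\,\varphi(v),\,1\bigr).
\]
The inner product is $K^{-1/2}\ip{e(u)}{f(v)}+\varphi(v)-\varphi(u)$. As $K\to\infty$ it tends to $d(u,v)$, whether this is finite or not.
\end{proof}

\begin{remark}
Normalizing these weights over $u$ approximates the probability distribution proportional to $e^{-Y(v)}$. Normalizing them over $v$ does the same for the co-Yoneda vector $d(u,-)$. One pair of maps thus serves both the restriction semantics and the extension semantics of \cite{GV}.
\end{remark}

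\begin{remark}\label{r:context}
For $p_0=n$, the recursion \eqref{e:rec} reads $e(uw)=K(B^{b-1}e(u)+g(uw))$ for a word $w$, where $g$ does not depend on $K$. With the temperature $T$ defined by $\exp(1/T)=KB^{b-1}$ we get
\[
e(w_1\cdots w_j)=\exp(j/T)\,e(\emp)+K\sum_{i=1}^j\exp\bigl((j-i)/T\bigr)\,g(w_1\cdots w_i).
\]
So a text vector is a Boltzmann weighted sum with one vector per word, as suggested in \cite[Section 5.1]{GV}. Geometric weights of this kind also appear in \cite{FOFE}. Here the vector of a word depends on the preceding context, and Remark~\ref{r:fixed} shows that it must.
\end{remark}

\section{Positive matrices and the width of lower sets}\label{s:psd}

In this section $\mL$ may be any finite poset, with a function $\Pr$ as in Definition~\ref{d:model}. No bottom element is assumed. The \emph{width} of a poset is the largest size of an antichain. By Dilworth's theorem \cite{Dil}, a finite poset of width $w$ can be partitioned into $w$ chains.

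The construction uses the resolvent of a generic nilpotent matrix supported on the order relation. The link between such matrices and chain partitions is classical, see \cite{Gansner}.

\begin{theorem}\label{t:psd}
Suppose that every principal lower set of $\mL$ has width at most $w$ and has at most $m$ minimal elements. Then for every $M<\infty$ there is an $M$-embedding of $\mL$ in the cone of real positive semidefinite matrices of size $w+m+1\le 2w+1$.

In particular size $n+2$ suffices for the texts of at most $n$ words. Size $2n+1$ suffices for a model defined on any subset of these texts.
\end{theorem}

\begin{proof}
Choose numbers $A_{uz}$ for $z<u$, and vectors $G_u\in\R^{w+1}$, with all these numbers and entries algebraically independent. Define recursively
\[
e(u):=K\Bigl(G_u+\sum_{z<u}A_{uz}e(z)\Bigr)\in\R^{w+1}.
\]
Let $S=\{z\mid z\le v\}$, and let $u'$ be a minimal element of $\mL\setminus S$. We claim that there is $f\in\R^{w+1}$, depending on $K$, such that as $K\to\infty$
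\begin{equation}\label{e:claim}
\ip{e(u')}{f}=K,\qquad \ip{e(z)}{f}=O(1)\ \text{ for }z\in S.
\end{equation}

Consider the following linear system in $(\sigma,f)\in\R^S\times\R^{w+1}$:
\[
\ip{G_y}{f}+\sum_{z<y}A_{yz}\sigma_z=
\begin{cases}\sigma_y/K&\text{for }y\in S,\\ 1&\text{for }y=u'.\end{cases}
\]
It makes sense because every $z<u'$ lies in $S$. Partition $S\cup\{u'\}$ into at most $w+1$ chains. To the bottoms of the chains assign distinct coordinates of $f$. To every other element assign the unknown $\sigma_z$, where $z$ is its predecessor in its chain.

This assigns distinct unknowns to the equations, each occurring in its equation. At $1/K=0$ the corresponding maximal minor is a nonzero integer polynomial in the independent entries, so it does not vanish. It stays away from zero for large $K$, and the system then has a bounded solution. Induction along the order gives $\ip{e(y)}{f}=\sigma_y$ on $S$, and then $\ip{e(u')}{f}=K$. This proves \eqref{e:claim}.

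Next attach vectors $g(a)\in\R^m$ to the minimal elements $a$ of $\mL$, so that any $m$ or fewer are linearly independent. Let $\rho_u$ be the block diagonal matrix with blocks
\[
\rho'_u:=\sum_{a\text{ minimal}}\Pr(u|a)\,g(a)g(a)^{\top},\qquad
\rho''_u:=\sum_{z}\Pr(u|z)\,e(z)e(z)^{\top}.
\]

Let $u\le v$. Multiplicativity gives $\Pr(v|u)\rho_u\preceq\rho_v$. Conversely, suppose that $\rho'_u\preceq\lambda\rho'_v$. The vectors $g(a)$ with $a\le v$ are independent, so $\Pr(u|a)\le\lambda\Pr(v|a)$ for every minimal $a\le u$. Hence $\lambda\ge1/\Pr(v|u)$, and the distance is exactly $d(u,v)$.

Let $u\not\le v$. Choose $u'\le u$ minimal outside $\{z\mid z\le v\}$, and $f$ as in \eqref{e:claim}. Then
\[
f^\top\rho''_uf\ge\Pr(u|u')K^2,\qquad f^\top\rho''_vf=O(1).
\]
So the distance exceeds $M$ for large $K$.

For the last statements, the subtexts of a text are covered by $n$ chains, one for each starting position. Thus $w\le n$, and $m=1$ when the empty text is present.
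\end{proof}

\section{Optimality and the price of linear dimension}\label{s:lower}

We return to the set of all texts of at most $n$ words, and put
\[
M_0:=\max(2H,16\log n).
\]

\begin{lemma}\label{l:matrix}
Let $M_0<M<\infty$ and $R=e^{M/4}$. Suppose there is an $M$-embedding of spread $p$ in a cone of dimension $N$, or in the positive semidefinite matrices of size $N$. Let $u_i\not\le v_i$ for $1\le i\le r$. Then there is an $r\times r$ matrix $X$ of rank at most $N$ with
\[
X_{ii}=R,\qquad |X_{ij}|\le1\ \text{ if }u_i\le v_j,\qquad |X_{ij}|\le e^{2pM}\ \text{ for all }i,j.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:norm} we have $\bar\rho_{u_j}\not\preceq R^2\bar\rho_{v_j}$. For finite $p$ we also have $\bar\rho_{u_i}\preceq e^{2pM}\bar\rho_{v_j}$ for all $i,j$.

In the first case, separation gives a linear form $f_j$, nonnegative on $C$, with $f_j(\bar\rho_{u_j})=R$ and $f_j(\bar\rho_{v_j})\le1$. Put $X_{ij}=f_j(\bar\rho_{u_i})$.

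In the second case there is a vector $f_j\in\R^N$ with $f_j^\top\bar\rho_{u_j}f_j=R^2$ and $f_j^\top\bar\rho_{v_j}f_j\le1$. Put $X_{ij}=R^{-1}f_i^\top\bar\rho_{u_i}f_j$. The Cauchy--Schwarz inequality gives $X_{ij}^2\le f_j^\top\bar\rho_{u_i}f_j$, and the bounds follow.
\end{proof}

\begin{theorem}\label{t:opt}
Let $M>M_0$. Suppose that $\mL$ has an $M$-embedding in a cone of dimension $N_1$ and one in the positive semidefinite matrices of size $N_2$. Suppose also that \eqref{e:boltz} can be achieved in dimension $N_3$ for every $\varepsilon>0$.
\begin{enumerate}
\item If $k\ge3$, then $N_1,N_2,N_3\ge n-2\lceil\log_2n\rceil+2$.
\item If $k\ge2n+1$, then $N_1,N_3\ge2n$ and $N_2\ge n+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $M$ is finite. Suppose we have $r\le n+1$ pairs with $u_i\le v_j$ exactly when $i\ne j$. The matrix of Lemma~\ref{l:matrix} is then strictly diagonally dominant, since $R>n$. So is the matrix $\ip{\tilde e(u_i)}{\tilde f(v_j)}$ for small $\varepsilon$. Hence $N_1,N_2,N_3\ge r$.

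For (1), let $g=\lceil\log_2n\rceil$. Take a string $z$ of length $n-g+1$ on two words whose windows of length $g$ are distinct, for instance a segment of a de Bruijn sequence. Let $\#$ be a third word. For $1\le i\le n-2g+2$ the required pairs are
\[
u_i:=z_i\cdots z_{i+g-1},\qquad v_i:=z_1\cdots z_{i+g-2}\ \#\ z_{i+1}\cdots z_{n-g+1}.
\]

For (2), take $n+1$ distinct words $u_i$, and let $v_j$ list all of them except $u_j$. This gives $N_2\ge n+1$.

Next suppose that $N_1\le2n-1$. The vectors $\bar\rho_a$ of any $2n+1$ words are then affinely dependent. So there are disjoint nonempty sets of words $I,J$, with $|I|\le n$ and $|J|\le2n$, and an equality of convex combinations
\[
\sum_{a\in I}\lambda_a\bar\rho_a=\sum_{a\in J}\lambda_a\bar\rho_a.
\]
Let $v$ list the words of $I$. The left side is $\preceq\bar\rho_v$. Some $a\in J$ has $\lambda_a\ge1/(2n)$, so $D_C(\bar\rho_a,\bar\rho_v)\le\log 2n<M-H$. As $a\not\le v$, this contradicts Lemma~\ref{l:norm}.

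If $N_3\le2n-1$, form such an equality for the vectors $\tilde e(a)$ and pair it with $\tilde f(v)$. For small $\varepsilon$ the left side is at most $H+1$ and the right side is at least $\log(1/\varepsilon)$, a contradiction.
\end{proof}

\begin{remark}\label{r:fixed}
The texts $u_i$ in part (1) use only two words, and their vectors are linearly independent. So for large $n$, text vectors satisfying \eqref{e:boltz} with small $\varepsilon$ cannot be linear combinations of fixed vectors for their words, whatever the weights.
\end{remark}

\subsection{Dimension against spread}

The next lemma is a volume argument of the kind used to bound the eluder dimension \cite{RVR}.

\begin{lemma}\label{l:det}
Let $X$ be an $r\times r$ matrix of rank at most $N$, and let $1\le R\le R'$. Suppose that $X_{ii}=R$, that $|X_{ij}|\le1$ for $i<j$, and that $|X_{ij}|\le R'$ for all $i,j$. Then
\[
(R/N)^r\le(NR')^N.
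\]
\end{lemma}

\begin{proof}
We may assume that the rank is $N$. Choose $N$ columns that span the largest volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Thus $X_{ij}=\ip{E_i}{F_j}$, where $E_i,F_j\in\R^N$ satisfy $\|E_i\|_\infty\le R'$ and $\|F_j\|_\infty\le1$.

Let $V_j$ be the largest absolute determinant of $N$ vectors chosen among the unit coordinate vectors and $E_1,\dots,E_j$. Then $V_0=1$ and $V_r\le(NR')^N$.

Expand $E_j$ in a basis that attains $V_{j-1}$. Each basis vector has inner product at most $1$ in absolute value with $F_j$, while $\ip{E_j}{F_j}=R$. So some coefficient has absolute value at least $R/N$. Exchanging that basis vector for $E_j$ gives $V_j\ge(R/N)V_{j-1}$.
\end{proof}

From now on let $k\ge4$. Reserve two words $*$ and $\#$, and let $\Sigma$ be the set of the other words. For $b\ge1$, call the elements of $\mA=\Sigma^b$ \emph{blocks}. For sequences of blocks $x=x_1\cdots x_i$ and $y=y_1\cdots y_j$ put
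\[
[x,y]:=x_i\cdots x_1*y_1\cdots y_j .
\]
Since $*$ occurs only once,
\begin{equation}\label{e:anchor}
[x',y']\le[x,y]\iff x'\text{ is a prefix of }x\text{ and }y'\text{ is a prefix of }y.
\end{equation}
We write $x_{\le i}$ and $x_{<i}$ for the prefixes with $i$ and $i-1$ blocks.

\begin{theorem}\label{t:trade}
Let $k\ge4$. The following hold with absolute implied constants.
\begin{enumerate}
\item For $1<p\le\infty$ and all sufficiently large finite $M$, the least dimension of a cone in which $\mL$ has an $M$-embedding of spread $p$ is $\Theta(n+n^2/p)$. The lower bound holds for all $p\ge1$ and all finite $M>M_0$.
\item The least dimension of a cone in which $\mL$ embeds isometrically is $\Theta(n^2)$. So is the least size of positive semidefinite matrices in which it embeds isometrically.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $b=1$ and $l=\lfloor(n-1)/4\rfloor$, and fix $x,y\in\Sigma^l$. For $1\le i,j\le l$ put
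\[
u_{ij}:=[x_{\le i},y_{\le j}],\qquad v_{ij}:=[x_{<i},y]\ \#\ [x,y_{<j}].
\]
By \eqref{e:anchor}, $u_{i'j'}\le v_{ij}$ if and only if $i'<i$ or $j'<j$. Listed lexicographically, these are $r=l^2$ pairs $(u_a,v_a)$ with $u_a\not\le v_a$, and with $u_{a'}\le v_a$ for all $a'<a$.

(1) The upper bound is Theorem~\ref{t:cone} with $p_0=\min(n,\lceil p\rceil-1)$, which is at least $\min(n,p/2)$.

For the lower bound, let $N$ be the dimension. Theorem~\ref{t:opt} gives the term $n$. Suppose that $p$ is finite and $N\le r$, so that $\log N\le M/8$. Lemmas~\ref{l:matrix} and~\ref{l:det} give
\[
r\,M/8\le r(M/4-\log N)\le N(2pM+\log N)\le N(2p+1/8)M.
\]
Hence $N\ge r/(17p)$ in all cases.

(2) If $\bar\rho_{u_a}$ were a linear combination of the earlier $\bar\rho_{u_{a'}}$, it would be dominated by a multiple of $\bar\rho_{v_a}$. This contradicts $d(u_a,v_a)=\infty$, so the dimension is at least $r$. For matrices, the range of $\rho_{v_a}$ contains the ranges of the earlier $\rho_{u_{a'}}$ but not that of $\rho_{u_a}$. The partial sums of these ranges therefore increase strictly, and the size is at least $r$.

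For the upper bounds, attach distinct real numbers $t_u$ to the texts. The score $\prod_{z\le v}(t_u-t_z)^2$ is a polynomial of degree at most $2\Delta$ in $t_u$, hence an inner product in $\R^{2\Delta+1}$. Use it in \eqref{e:Lambda}, and omit the summand $\xi_\emp$ from the coordinates indexed by $v$. Finite distances are preserved as before. If $u\not\le v$, the coordinate $v$ vanishes at $\rho_v$ and not at $\rho_u$.

For matrices, take $g(z)=(1,t_z,\dots,t_z^{\Delta})$ and $\rho_u=\sum_z\Pr(u|z)g(z)g(z)^\top$. Any $\Delta+1$ of the $g(z)$ are independent. So finite distances are preserved, as in the proof of Theorem~\ref{t:psd}, and $g(u)$ is outside the range of $\rho_v$ when $u\not\le v$.
\end{proof}

\section{The number of $(\min,+)$ coordinates}\label{s:trop}

We now ask for embeddings in an orthant, or equivalently in $(-\infty,\infty]^N$ with the metric $D$. The upper bound follows the random argument of \cite{FK}.

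\begin{proposition}\label{p:sketch}
There is a $(\min,+)$ linear map $\Phi:P(\mL)\to(-\infty,\infty]^N$, with $N=O(n^3\log k)$, such that $\Phi\circ Y$ is an isometric embedding.
\end{proposition}

\begin{proof}
Put $\Phi(x)_\alpha:=\min_{z\in S_\alpha}x_z$, where $S_0=\{\emp\}$ and each of the other sets contains every text independently with probability $1/(\Delta+1)$. For $u\le v$ we have $\Phi Y(v)\le d(u,v)+\Phi Y(u)$, with equality in coordinate $0$. So finite distances are preserved.

For $u\not\le v$, the distance is infinite as soon as some $S_\alpha$ contains $u$ and no subtext of $v$. One random set does so with probability at least $1/(e(\Delta+1))$. There are fewer than $|\mL|^2$ such pairs, so $\lceil2e(\Delta+1)\log|\mL|\rceil$ random sets serve all of them with positive probability. Finally $|\mL|\le2k^n$.
\end{proof}

For the lower bound, suppose that $\rho$ is an $M$-embedding in the orthant of $\R^N$, with $M>H$. By Lemma~\ref{l:norm}, the coordinates $F_1,\dots,F_N$ of $\bar\rho$ satisfy
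\begin{equation}\label{e:order}
u\le v\iff F_\alpha(u)\le F_\alpha(v)\text{ for all }\alpha .
\end{equation}
The least $N$ for which real functions with this property exist is the \emph{order dimension} of $\mL$. If $M=\infty$, then \eqref{e:order} remains true when each coordinate is replaced by the indicator of its being nonzero. We call the case of $\{0,1\}$-valued functions the \emph{binary case}.

For a text $u$ and a list of texts $\Pi$, put
\[
Z(u,\Pi):=\{\alpha\mid F_\alpha(u)>F_\alpha(z)\text{ for all }z\in\Pi\}.
\]
Suppose that $\#$ does not occur in $u$, that no member of $\Pi$ contains $u$, and that $\sum_{z\in\Pi}(|z|+1)\le n$. Joining the members of $\Pi$ with separators $\#$ and applying \eqref{e:order}, we get
\begin{equation}\label{e:nonempty}
Z(u,\Pi)\ne\emptyset .
\end{equation}

The proof has two parts. A short list suffices to bring $|Z(u,\Pi)|$ down to about $N/n^2$. On the other hand, the surviving coordinates must nearly determine $u$, so there must be about $n\log k$ of them.

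\subsection{The surviving coordinates nearly determine a text}

Put $\nu=1$ in the binary case, and $\nu=1+\lfloor\log_2N\rfloor$ in general. The halving step below is in the spirit of Kierstead's work \cite{Kier} on the dimension of two levels of the Boolean lattice.

\begin{lemma}\label{l:count}
Let $0<s\le N$ and $(m+\nu)(g+1)\le n$. Let $U$ be a set of texts without $\#$, all of one length, at most $g$. Suppose that every $u\in U$ has a list $\Pi(u)$ of at most $m$ texts of length at most $g$, none containing $u$, with $|Z(u,\Pi(u))|\le s$. Then
\[
|U|\le(16eN/s)^s .
\]
\end{lemma}

\begin{proof}
Group the elements of $U$ by the set $Z=Z(u,\Pi(u))$. There are at most $\sum_{a\le s}\binom Na\le(eN/s)^s$ groups. We show that each has at most $16^s$ elements. Distinct elements of $U$ are incomparable, so \eqref{e:nonempty} still applies after we add up to $\nu$ other elements of $U$ to $\Pi(u)$.

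In the binary case, let $u\ne u'$ be in one group. Then $F_\alpha(u')=1$ for all $\alpha\in Z$, so adding $u'$ to $\Pi(u)$ leaves no coordinate. This contradicts \eqref{e:nonempty}, and the groups are singletons.

In general we use the following claim. Given $a$ real functions on a set with at least $16^a$ elements, there are an element $u$ and a list of other elements such that each function is at least as large at some member of the list as at $u$. The list is empty if $a=0$, and has at most $1+\lfloor\log_2a\rfloor$ members otherwise.

The claim is clear for $a=0$. For $a\ge1$, form $16^a/2$ disjoint pairs. From each pair select an element that strictly exceeds its partner in at most $a/2$ of the functions. At least $16^a/2^{a+1}\ge16^{a/2}$ selected elements have the same set of such functions. Apply induction to these elements and these functions, and add the partner of the resulting $u$ to its list. This proves the claim.

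Applied to the functions indexed by $Z$, the claim and \eqref{e:nonempty} show that a group has fewer than $16^{|Z|}$ elements.
\end{proof}

\begin{lemma}\label{l:average}
Let $l\ge10$ be even, let $g=2bl+1$, and suppose that $(m+\nu)(g+1)\le n$. Let $x,y\in\mA^l$ be independent and uniform, and put $u_{ij}=[x_{\le i},y_{\le j}]$ for $1\le i,j\le l$. Suppose there are random lists $\Pi_{ij}$, each of at most $m$ texts of length at most $g$, such that
\begin{enumerate}
\item[(a)] $\E\sum_{i,j}|Z(u_{ij},\Pi_{ij})|\le6N$;
\item[(b)] for each $i,j$, the probability that a member of $\Pi_{ij}$ contains $u_{ij}$ is at most $1/4$.
\end{enumerate}
Then
\[
N\ge\frac{l^3\,b\log(k-2)}{192\log l}.
\]
\end{lemma}

\begin{proof}
By (a) there are $i,j>l/2$ with $\E|Z(u_{ij},\Pi_{ij})|\le24N/l^2$. Put $s=96N/l^2\le N$. By Markov's inequality and (b), with probability at least $1/2$ we have $|Z(u_{ij},\Pi_{ij})|\le s$ and no member of $\Pi_{ij}$ contains $u_{ij}$.

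The text $u_{ij}$ is uniform on $|\mA|^{i+j}\ge2|\mA|^l$ values. So the values it takes on this event form a set $U$ as in Lemma~\ref{l:count}, with $|U|\ge|\mA|^l$. Therefore
\[
l\log|\mA|\le\frac{96N}{l^2}\log\frac{e\,l^2}{6}\le\frac{192N\log l}{l^2}.\qedhere
\]
\end{proof}

\subsection{Each coordinate survives for few pairs of lengths}

In the binary case two texts are enough for each list. A real coordinate can increase at every step of a chain, so in general we compare $u_{ij}$ with random alternatives that branch off at different scales.

Let $l=2^h$ with $h\ge1$. Each $i\in\{1,\dots,l\}$ lies in $h$ dyadic subintervals $(a_0,a_1]$ of $(0,l]$ of length at least $2$. Let $J^-(i)$ be the set of their midpoints that are less than $i$, and $J^+(i)$ the set of those that are at least $i$. The smallest dyadic interval containing two given indices shows that
\begin{equation}\label{e:hub}
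i<i'\implies J^+(i)\cap J^-(i')\ne\emptyset .
\end{equation}

For $1\le a<l$ and $1\le t\le2h$, obtain $x^{a,t}$ from $x$ by keeping its first $a$ blocks and drawing the others afresh, uniformly and independently. Obtain $y^{a,t}$ from $y$ in the same way. Put
\begin{equation}\label{e:lists}
\Pi_{ij}:=\{[x^{a,t},y]\mid a\in J^-(i),\ t\le2h\}\cup\{[x,y^{a,t}]\mid a\in J^-(j),\ t\le2h\}.
\end{equation}

\begin{lemma}\label{l:records}
The lists \eqref{e:lists} have at most $4h^2$ members and satisfy condition \textup{(a)} of Lemma~\ref{l:average}. They satisfy condition \textup{(b)} if $|\mA|\ge16h^2$.
\end{lemma}

\begin{proof}
A member of $\Pi_{ij}$ can contain $u_{ij}$ only if its first fresh block agrees with the original one. This has probability $1/|\mA|$, which gives (b).

For (a), fix one coordinate $F=F_\alpha$. Let $A_i$ be the event that
\[
F([x_{\le i},y])>F([x^{a,t},y])\qquad\text{for all }a\in J^-(i),\ t\le2h.
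\]
Define $A'_j$ in the same way with the roles of $x$ and $y$ exchanged. Let $V$ be the number of events $A_i$ that occur, and $V'$ the number of events $A'_j$. As $F$ is monotone, $\alpha\in Z(u_{ij},\Pi_{ij})$ implies both $A_i$ and $A'_j$. It is therefore enough to prove that $\E[VV']\le6$.

Let $\mF_i$ be the $\sigma$-field generated by $y$, by $x_{\le i}$, and by all $x^{a,t}$ with $a<i$. These fields increase with $i$, and $A_i\in\mF_i$. Let $G_a$ be the event that $F([x,y])>F([x^{a,t},y])$ for all $t\le2h$. Given $\mF_a$, the sequences $x,x^{a,1},\dots,x^{a,2h}$ are independent and identically distributed. Hence
\[
\PP(G_a\mid\mF_a)\le\frac1{2h+1}.
\]

By monotonicity, $A_{i'}\subset G_a$ for every $a\in J^-(i')$. With \eqref{e:hub} this gives
\[
\PP\Bigl(\bigcup_{i'>i}A_{i'}\Bigm|\mF_i\Bigr)\le\sum_{a\in J^+(i)}\PP(G_a\mid\mF_i)\le\frac h{2h+1}<\frac12 .
\]
The event that $A_i$ is the $r$-th of these events to occur belongs to $\mF_i$. Summing over $i$, we get $\PP(V\ge r+1)\le\frac12\PP(V\ge r)$ for $r\ge1$. Consequently
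\[
\E[V^2]=\sum_{r\ge1}(2r-1)\PP(V\ge r)\le\sum_{r\ge1}(2r-1)2^{1-r}=6 .
\]
The same bound holds for $V'$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}\label{t:trop}
There are absolute constants $c_1,c_2,n_0>0$ such that the following holds for $n\ge n_0$ and $k\ge4$. Let $N(M)$ be the least $N$ such that $\mL$ has an $M$-embedding in the orthant of $\R^N$. Then
\[
c_1\frac{n^3\log k}{\log n}\le N(\infty)\le c_2\,n^3\log k .
\]
If $k\le2^n$, then for every $M>H$
\[
c_1\frac{n^3\log k}{(\log n)^8}\le N(M)\le c_2\,n^3\log k .
\]
The latter bounds also hold for the order dimension of $\mL$, and for the least number of facets of a polyhedral cone in which $\mL$ has an $M$-embedding.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{p:sketch}. A cone with $N$ facets is a section of the orthant of $\R^N$, so it remains to bound $N$ from below under \eqref{e:order}.

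In the binary case, take $b=1$, $m=2$, and the largest even $l$ with $3(2l+2)\le n$. Let
\[
\Pi_{ij}=\{[x_{<i},y],\,[x,y_{<j}]\}.
\]
Neither member contains $u_{ij}$, so (b) holds. If $(i',j')$ precedes $(i,j)$ lexicographically, then one of them contains $u_{i'j'}$. Hence $\alpha\in Z(u_{ij},\Pi_{ij})$ implies $F_\alpha(u_{i'j'})=0$, and so $\alpha\notin Z(u_{i'j'},\Pi_{i'j'})$. The sets $Z(u_{ij},\Pi_{ij})$ are thus disjoint, and (a) holds. Lemma~\ref{l:average} gives the first lower bound.

In the general case, put $\theta=\log_2n$. Since $\log k\le n$, we may assume that $N\le n^4$, so that $\nu\le1+4\theta$. Take
\[
m=\lfloor4\theta^2\rfloor,\qquad b=\lceil\log_2(16\theta^2)\rceil,
\]
and let $l=2^h$ be the largest power of two with $(m+\nu)(2bl+2)\le n$. For large $n$ we have $l\ge16$ and $l=\Omega(n/(\theta^2b))$. Also $h\le\theta$ and $|\mA|\ge2^b\ge16h^2$. Lemmas~\ref{l:average} and~\ref{l:records} give
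\[
N=\Omega\Bigl(\frac{n^3\log k}{\theta^7b^2}\Bigr),
\]
and $b^2=O(\theta)$.
\end{proof}

\begin{remark}
The cubic bound comes from extending texts on both sides. The one sided order of \cite{GV} is a tree. If $F_1,F_2$ are its two depth first preorder numberings, from the left and from the right, then $u\mapsto e^{-\varphi(u)}(1,K^{F_1(u)},K^{F_2(u)})$ is an $M$-embedding for large $K$. Three coordinates suffice there.
\end{remark}

\section{Some comments about effective representations}\label{s:comments}

\begin{enumerate}
\item Our projections preserve the distances between texts. No linear map of smaller rank than $|\mL|$ preserves all distances in $Q(\mL)$, since that cone has nonempty interior and the map would identify two of its points.

\item The theorems say which representations exist. They do not say that training finds them, or that the function $\varphi$ is easy to compute.

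\item Linear dimension uses numbers of very different sizes, and Theorem~\ref{t:trade} shows that this cannot be avoided. Dimension $O(n)$ requires spread $\Omega(n)$. Replacing all infinite distances by the same large number requires dimension $\Omega(n^2)$.

\item The logarithmic gaps in Theorem~\ref{t:trop} remain open. We also do not know whether Theorem~\ref{t:cone} extends to all finite posets with a dimension linear in the width $w$ of the principal lower sets. The matrices of Theorem~\ref{t:psd} form a cone of dimension $O(w^2)$.
\end{enumerate}

\appendix
\section{Categorical interpretation}\label{s:cat}

A directed metric space is an enriched category, with the distances as Hom objects \cite{BTV,GV}. An $M$-embedding is an enriched functor that preserves every finite Hom, and it is fully faithful when $M=\infty$.

Each coordinate of a functor to $((-\infty,\infty]^N,D)$ is a copresheaf on $\mL$. The Yoneda embedding uses all $|\mL|$ representable copresheaves as its coordinates. Theorem~\ref{t:trop} says that $O(n^3\log k)$ coproducts of representables already detect every Hom, and that no family of copresheaves does better by more than a factor $O(\log n)$. Theorem~\ref{t:boltz} says that the Hom matrix is nevertheless an entrywise limit of real matrices of ordinary rank at most $2n+3$.

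\end{document}
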